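# Projection-Based Solvers of Redundant Linear Systems with $f$ Stragglers per Round: The Worst-Case Condition-Number Exponent Is $1-2^{-(f+1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated projection-based consensus (APC) solves a linear system shared by $M$ agents in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, provided that every agent answers in every round. We determine what is possible when up to $f$ agents, chosen anew in each round, stay silent. The server may send each agent its own point, and receives the projection of that point onto the agent's solution set. We assume that the spectrum of the averaged projection matrix stays in a known interval of ratio $\kappa$ when up to $f$ agents are deleted. For large $\kappa$ and small $\varepsilon$, in the worst case over the number of agents and the dimension, the optimal number of rounds for noiseless systems is
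$$\Theta\big(\kappa^{1-2^{-(f+1)}}\log(1/\varepsilon)\big),$$
with constants independent of $f$. Thus one straggler turns $\sqrt\kappa$ into $\kappa^{3/4}$, and $\log_2\log_2\kappa$ stragglers remove acceleration altogether. Under arbitrary additive noise, our algorithm converges at the same speed to within a factor of four of the least possible worst-case squared error, given the exact lower spectral bound. The lower bound covers all randomized algorithms with projection queries, and uses high-dimensional systems with many equations per agent. We also quantify the gains from surplus redundancy and from stragglers of small spectral weight.

**Index Terms:** Linear equations, distributed algorithms, stragglers, acceleration, lower bounds.

## I. Introduction

Large linear systems in estimation and learning are often held in pieces by agents that report to one server. For this federated architecture, Azizan-Ruhi, Lahouti, Avestimehr and Hassibi proposed APC, which combines local projections with momentum [1]. Velasevic et al. related its rate to the angles between the agents' row spaces [2]. Zhang, Xue, Qi and Wang asked how robust APC is in a real system, and studied it on overdetermined equations with additive noise [3].

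An overdetermined system should also tolerate missing replies, since the remaining equations may still determine the solution. Coding protects against such *stragglers* when the designer can replicate or mix the data [4], [5]. Alternatively, the server can proceed with whichever replies arrive. Karakus et al. [6] and Liu, Gupta and Vaidya [7] proved linear convergence of this approach under redundancy assumptions, at unaccelerated rates. Against Byzantine agents, acceleration is known under a smallness condition on their fraction [8]. The closest work to ours concerns consensus on time-varying graphs. There, Metelev et al. [9] proved lower bounds with condition-number exponent $d/(d+1)$ when $O(d)$ edges are rewired per step. They also showed that acceleration survives if edges only disappear and the graph stays connected.

However, these results do not tell how fast a fixed redundant system can be solved when a few agents are missing at a time. Waiting may take forever, and continuing without them changes the operator for which momentum has been built. In this paper, we answer the question for algorithms that reach the agents through projection queries. Given spectral bounds for the system, our algorithm runs a stack of accelerated iterations, each using the time that the ones below it spend waiting (see Theorem 1). A multiscale construction, with many agents and in high dimension, shows that its speed is optimal (see Theorems 2 and 3). Its noise floor is also optimal up to a constant (see Proposition 1).

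Several ingredients are borrowed. Each iteration is Nesterov's method [10], with an inner loop of similar-triangles type [11], arranged as in inexact proximal schemes [12]. That acceleration tolerates a decreasing objective was observed in [9]. Chain constructions are standard in lower bounds [10], [13], as is the use of rotation invariance against adaptive queries [14]. The stack, the multiscale system and the resulting exponents are, to our knowledge, new.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $[M]=\{1,\dots,M\}$. Gradients and affine functions on $\mathbb C^s$ refer to the real inner product $\mathrm{Re}\,(u^Hv)$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

## II. Model

Agent $\ell\in[M]$ holds a matrix $A_\ell$ of full row rank and a vector
$$y_\ell=A_\ell x^*+w_\ell,\qquad x^*\in\mathbb C^s,$$
where the noise $w_\ell$ is arbitrary. The matrix may be a single row, as in [3], or a block, as in [1]. Put
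$$P_\ell=A_\ell^H(A_\ell A_\ell^H)^{-1}A_\ell,\qquad g_\ell(x)=A_\ell^H(A_\ell A_\ell^H)^{-1}(A_\ell x-y_\ell).$$
Then $x-g_\ell(x)$ is the projection of $x$ onto the agent's solution set. We measure the noise by
$$\delta^2=\frac1M\sum_\ell\|g_\ell(x^*)\|^2=\frac1M\sum_\ell w_\ell^H(A_\ell A_\ell^H)^{-1}w_\ell .$$

In round $t$, the server sends a point to each agent, and the points may differ between agents. Agent $\ell$ returns $g_\ell$ at its point, unless it belongs to the straggler set $F_t$. The sets $F_t$ are arbitrary subject to $|F_t|\le f$. After $T$ rounds the server outputs $\hat x$. APC fits this model with $f=0$, since its local update can be written as $x_\ell\leftarrow(1-\gamma)x_\ell+\gamma(\bar x-g_\ell(\bar x))$.

Let $X(S)=\frac1M\sum_{\ell\in S}P_\ell$ and $X=X([M])$. The server knows $f$, an integer $r\ge f$, and numbers $0<\theta_{\min}\le\theta_{\rm str}\le\theta_{\max}$ such that
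$$X\preceq\theta_{\max}I,\qquad X-X(K)\succeq\theta_{\min}I\ \ (|K|\le r),\qquad X(F)\preceq\theta_{\rm str}I\ \ (|F|\le f).\tag{1}$$
Thus $r$ measures redundancy, and $\theta_{\rm str}$ bounds the weight of the stragglers. For an integer $q\ge1$, define
$$\kappa=\frac{\theta_{\max}}{\theta_{\min}},\qquad \chi=\frac{\theta_{\rm str}}{\theta_{\min}},\qquad Q=\max\Big\{1,\frac{\sqrt\chi}{q}\Big\},\qquad \tau(q)=\sqrt\kappa\;Q^{1-2^{-f}}.\tag{2}$$

*Remark 1:* The middle condition of (1), with $r=f$ and some $\theta_{\min}>0$, is necessary for solvability, since $f$ agents may never answer. The last condition always holds with $\theta_{\rm str}=\theta_{\max}$. In this basic case, $\chi=\kappa$ and $\tau(1)=\kappa^{1-2^{-(f+1)}}$.

Our solver has three layers. The first is a subroutine that never waits and lasts $\bar m=\lceil2\sqrt{\kappa/\chi}\rceil$ rounds.

> **Algorithm 1: Long step**
>
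> *Input:* a point $c$, a set $K$, and the replies $g_\ell(c)$ for all $\ell\notin K$.
>
> Let $\omega_i=i^2/(4\theta_{\max})$, $\alpha_i=\omega_i-\omega_{i-1}$ and $u_0=v_0=c$. For $i=1,\dots,\bar m$:
>
> 1. Send $p_i=(\omega_{i-1}u_{i-1}+\alpha_iv_{i-1})/\omega_i$ to all agents outside $K$.
> 2. Form $h_i=\frac1M\sum_{\ell\notin K}g_\ell(p_i)$, using $g_\ell(c)$ in place of each missing reply.
> 3. Set $v_i=c-\sum_{j\le i}\alpha_jh_j/(1+\theta_{\rm str}\omega_i)$ and $u_i=(\omega_{i-1}u_{i-1}+\alpha_iv_i)/\omega_i$.
>
> *Output:* $x^+=u_{\bar m}$ and $g=\sum_i\alpha_ih_i/\omega_{\bar m}$.

The second layer is a *thread*. Its state is $(x,z,k,K)$, initially $(0,0,0,\emptyset)$, where $K$ is the set of agents that it ignores. Its *anchor* and its *estimate* are
$$c=x+\frac{2k+1}{(k+1)^2}(z-x),\qquad \tilde x=\frac{z+b_kx}{1+b_k},\qquad\text{where } b_k=\frac{k^2}{16\chi}.$$
A *step* runs Algorithm 1 on $(c,K)$ and then sets
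$$x\leftarrow x^+,\qquad z\leftarrow z-\frac{2k+1}{8\theta_{\rm str}}\,g,\qquad k\leftarrow k+1 .$$
A *restart* replaces the state by $(\tilde x,\tilde x,0,\emptyset)$. Restarts divide the life of a thread into *epochs*. The thread's *score* is the sum of $\ln(1+b_k)$ over its epochs, including the current one, where $k$ is the number of steps in the epoch. Let $k_{\max}=\lfloor4\sqrt\chi\rfloor$.

The third layer schedules threads $0,1,\dots,f$ and one extra thread. It keeps a stack of *requests*, initially empty. A request consists of a thread's anchor, the replies received at that anchor, and the *waiting set* of agents that still owe a reply.

> **Algorithm 2: Nested accelerated projections**
>
> Repeat the following cycle $Z=\lfloor T/(2\bar m+2)\rfloor$ times.
>
> 1. Let $E$ be the union of the waiting sets on the stack, and let $j=|E|$. Restart thread $j$ if it has $k=k_{\max}$ or $|K\cup E|>r$. Add $E$ to its set $K$. Push a request of *level* $j$, with this thread's anchor and waiting set $[M]\setminus E$.
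> 2. In one round, send each agent the anchor of the request that is waiting for it. Store the replies, and remove their senders from the waiting sets.
> 3. Find the lowest request that has just received a reply, and discard all requests above it. If its waiting set is empty, pop it and let its thread take a step.
> 4. Restart the extra thread if it has $k=k_{\max}$ or $|K|>r-f$. In one round, send its anchor to all agents. Add the silent agents to its set $K$, and let it take a step.
>
> *Output:* the estimate of a thread with the largest score.

## III. Analysis

We first bound the error of Algorithm 2 and then construct the hard systems. All proofs are in the Appendix.

The case $f=1$, $\chi=\kappa$ shows where the exponent comes from. Suppose that each absence lasts $\Delta$ rounds. An accelerated method that waits needs about $\Delta\sqrt\kappa$ rounds to halve the error. One that restarts without the absent agent gains a fraction $\Delta^2/\kappa$ per absence, and needs about $\kappa/\Delta$ rounds. The smaller of these costs peaks at $\kappa^{3/4}$. Each further straggler can repeat this obstruction inside the absences of the previous one.

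Let $\varphi_\ell(x)=\|g_\ell(x)\|^2/(2M)$ and $\Phi_K=\sum_{\ell\notin K}\varphi_\ell$. Then $\nabla\varphi_\ell=g_\ell/M$, the Hessian of $\Phi_K$ is $X-X(K)$, and $\Phi_K(x^*)\le\delta^2/2$.

*Lemma 1:* Under (1), for any stragglers, there is an affine function $\lambda\le\Phi_K$ with gradient $g$ such that the output of Algorithm 1 satisfies
$$\Phi_K(x^+)\le\lambda(c)-\frac{\|g\|^2}{4\theta_{\rm str}}.$$

A long step therefore acts like a gradient step on a problem of condition number $2\chi$. The next lemma shows that the score certifies progress.

*Lemma 2:* Assume (1), and suppose that within each epoch a thread's set $K$ only grows and has size at most $r$. If the thread has score $\Lambda$, then
$$\|\tilde x-x^*\|^2\le e^{-\Lambda}\|x^*\|^2+4\delta^2/\theta_{\min}.$$

*Definition 1:* A request is a *continuation* if the preceding cycle popped a request, and is *fresh* otherwise. Let $V_j$ be the number of fresh requests of level $j$, let $S_j$ be the number of steps of thread $j$, and let $N_j$ be the number of requests of level at most $j$.

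*Lemma 3:* Under (1), Algorithm 2 is well defined, uses at most $T$ rounds, and meets the hypothesis of Lemma 2. Moreover, $N_0\le S_0+1$, $N_f=Z$, and
$$V_j\le N_{j-1},\qquad N_j\le2N_{j-1}+S_j\qquad(1\le j\le f).$$

So a thread can be interrupted often only if the threads below it issue many requests. This forces some score to be large.

**Theorem 1:** Assume (1), and let $q\ge1$ be an integer with $qf\le r$. For every noise and every sequence of straggler sets of size at most $f$, Algorithm 2 satisfies
$$\|\hat x-x^*\|^2\le\exp\Big(1-\frac{T}{2250\,\tau(q)}\Big)\|x^*\|^2+\frac{4\delta^2}{\theta_{\min}}.$$

*Remark 2:* The proof uses only that the $\varphi_\ell$ are nonnegative, differentiable and convex, with the smoothness and strong convexity bounds expressed by (1). Theorem 1 therefore holds for any such costs with gradient replies, where $\delta^2=2\sum_\ell\varphi_\ell(x^*)$.

*Proposition 1:* Fix the matrices $A_\ell$, and suppose that $\theta_*=\min_{|F|\le f}\lambda_{\min}(X-X(F))>0$. For every $\delta$, every $T$ and every algorithm, some $x^*$, noise of level $\delta$ and straggler sequence give $\mathbb E\|\hat x-x^*\|^2\ge\delta^2/\theta_*$.

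With $r=f$ and $\theta_{\min}=\theta_*$, the noise term of Theorem 1 is thus within a factor of four of the optimum for every system.

*Remark 3:* For $f=0$, the fixed point of APC solves $\sum_\ell g_\ell(x)=0$, and its squared error is at most $\delta^2/\theta_*$. The limiting error in [3, Theorem 3] has an extra factor $1/(1+\eta)$, where $\eta$ is the server's momentum parameter. That factor comes from omitting the noise in the last block of the state equation. We do not use that formula.

For the lower bound, we allow randomized algorithms that send $B$ points to each agent per round and know all straggler sets in advance. The following lemma reduces their analysis to a sparsity pattern.

*Lemma 4:* Consider a noiseless system with solution $\xi\in\mathbb C^{s_0}$, straggler sets $F_1,\dots,F_T$, and coordinate sets $\emptyset=I_0\subseteq\dots\subseteq I_T$. Suppose that whenever $\ell\notin F_t$ and $i\notin I_t$,
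$$(P_\ell\xi)_i=0\qquad\text{and}\qquad(P_\ell)_{ij}=0\ \text{ for all }j\in I_{t-1}.\tag{3}$$
Then, for every such algorithm, there is a noiseless system of dimension $2s_0^2(BMT+1)$ with the same agents and the same eigenvalue set for each $X(S)$, on which $\|x^*\|=\|\xi\|$ and
$$\mathbb E\|\hat x-x^*\|^2\ge\frac12\sum_{i\notin I_T}|\xi_i|^2 .$$

Our hard system is a chain with nested shortcuts. The shortcuts improve the conditioning, but each is silent exactly while it could carry information ahead.

*Definition 2:* Fix $r\ge f$ and integers $m,\rho\ge1$ and $0\le H\le f$. Put
$$L_h=m\,32^h\rho^{2^h-1},\qquad D=f-H+1,\qquad d_h=\lceil D/2^h\rceil,\qquad J=3Dm^2 .$$
Let $n\ge(H+1)L_H$ be a multiple of $L_H$, and let $N\ge2n$ be a multiple of $n$. Let $p$ be the least prime with $p\ge\max\{J,4r^2\}$. The space $\mathbb C^p$ has $p+1$ orthonormal bases such that vectors from different bases have inner products of modulus $p^{-1/2}$ [15]. Fix $J$ of these bases.

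The unknowns are $x_1,\dots,x_N\in\mathbb C^p$. Set $\pi_v=L_h/2^h$ for the largest $h\in\{1,\dots,H\}$ with $L_h\mid v$, and $\pi_v=1$ if there is none. Put
$$\mu_v=4^{-\lceil v/n\rceil}\pi_v,\qquad u_v=x_v/\sqrt{\mu_v},\qquad u_0=0,\qquad 1/\mu_0=0 .$$
For an edge $e=(v,v')$ with $0\le v<v'\le N$, define a matrix $G_e$ with $p$ orthonormal rows by
$$G_ex=\sqrt{c_e}\,(u_{v'}-u_v),\qquad 1/c_e=1/\mu_v+1/\mu_{v'} .$$
There are two kinds of edges and agents.

- The *short edges* are the pairs $(v-1,v)$. For each parity of $v$ and each of the $Jp$ basis vectors $\psi$, one agent holds the rows $\psi^HG_e$ of all short edges of that parity.
- The *long edges of level* $h$, for $1\le h\le H$, are the pairs $(iL_h,(i+1)L_h)$. Group them by their left endpoint modulo $2n$. For each group, $d_h$ agents each hold all the matrices $G_e$ of the group.

The edges of one agent are vertex-disjoint, so its rows are orthonormal. The system is noiseless, with solution $\xi_v=\sqrt{\mu_v}\,\mathbf e$ for a fixed unit vector $\mathbf e$.

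*Lemma 5:* Let $q=r-f+1$ and
$$\Gamma=4^Hn^2/L_H^2+nq\rho/m,$$
where the second term is omitted if $H=0$. For an absolute constant $C_0$, all $|F|\le f$ and all $|K|\le r$, the system of Definition 2 satisfies
$$MX\preceq38Dm^2I,\qquad MX(F)\preceq38D\,I,\qquad M(X-X(K))\succeq\frac{D}{C_0\Gamma}I .$$

**Theorem 2:** There are absolute constants $\chi_0$ and $C$ with the following property. Let $\kappa\ge\chi\ge\chi_0$, $r\ge f\ge0$ and $B,T\ge1$. There is a fixed sequence of straggler sets of size at most $f$ such that every randomized algorithm with $B$ queries per agent per round has
$$\mathbb E\|\hat x-x^*\|^2\ge\frac1{11}\exp\Big(-\frac{CT}{\tau(r-f+1)}\Big)\|x^*\|^2$$
on some noiseless system with $x^*\ne0$ that satisfies (1) with ratios $\kappa$ and $\chi$. The agents hold blocks of equations. Their number is polynomial in $\kappa$ and $r$, and the dimension is polynomial in $\kappa,r,B,T$.

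Let $T^*(\varepsilon)$ be the least number of rounds in which an algorithm can guarantee $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$. The guarantee must cover all straggler sequences and all noiseless systems, of any $M$ and $s$, that satisfy (1) with the given $f,r,\kappa,\chi$.

**Theorem 3:** Let $\kappa\ge\chi\ge\chi_0$ and $0<\varepsilon\le1/121$. If $r=f$, then
$$T^*(\varepsilon)=\Theta\big(\sqrt\kappa\;\chi^{1/2-2^{-(f+1)}}\log(1/\varepsilon)\big)$$
with absolute constants. For $\chi=\kappa$, this is $\Theta(\kappa^{1-2^{-(f+1)}}\log(1/\varepsilon))$. For all $r\ge f\ge1$,
$$\tau(r-f+1)\log(1/\varepsilon)\lesssim T^*(\varepsilon)\lesssim f\,\tau(r-f+1)\log(1/\varepsilon).$$

## IV. Numerical Results

The table evaluates $\log_2\tau(q)$ from (2) for $\kappa=2^{32}$. These are values of the formula, not simulations, and they omit the constants of the theorems.

| | $f=0$ | $f=1$ | $f=2$ | $f=3$ | $f\to\infty$ |
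|---|---|---|---|---|---|
| $\chi=\kappa,\ q=1$ | 16 | 24 | 28 | 30 | 32 |
| $\chi=\kappa,\ q=2^8$ | 16 | 20 | 22 | 23 | 24 |
| $\chi=2^8,\ q=1$ | 16 | 18 | 19 | 19.5 | 20 |

In the first row, each straggler replaces the speed-up $\kappa/\tau$ by its square root. Once $f\ge\log_2\log_2\kappa$, that speed-up is at most $\sqrt2$. The other rows show the effect of surplus redundancy and of lighter stragglers. By Theorem 3, for fixed $f\ge1$ the order $\sqrt\kappa$ of APC is recovered exactly when $r=\Omega(\sqrt\chi)$.

## V. Conclusion

We have determined the worst-case number of rounds needed to solve a redundant federated linear system by projection queries with $f$ stragglers per round. The algorithm that attains it also has an optimal noise floor up to a constant. Our lower bound lets the number of agents grow with $\kappa$, so the complexity for a small prescribed $M$ remains open. It also does not cover agents that send arbitrary encodings of their matrices.

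## Appendix: Proofs of Main Results

*Proof of Lemma 1:* Let $\lambda_i$ be the sum over $\ell\notin K$ of the tangent planes of the $\varphi_\ell$, taken at $p_i$ for agents that replied in iteration $i$ and at $c$ for the others. Then $\lambda_i\le\Phi_K$, and its gradient is $h_i$.

Let $\lambda_i'$ be the tangent plane of $\Phi_K$ at $p_i$, and let $\varphi$ be the sum of the $\varphi_\ell$ over the silent agents outside $K$. The difference $\lambda_i'-\lambda_i$ is the tangent plane of $\varphi$ at $p_i$ minus its tangent plane at $c$. The former lies below $\varphi$, and $\varphi$ is $\theta_{\rm str}$-smooth. Hence
$$\lambda_i'(v)\le\lambda_i(v)+\tfrac12\theta_{\rm str}\|v-c\|^2 .\tag{4}$$

The point $v_i$ minimizes the $1$-strongly convex function
$$\Psi_i(v)=\tfrac12\|v-c\|^2+\sum_{j\le i}\alpha_j\big(\lambda_j(v)+\tfrac12\theta_{\rm str}\|v-c\|^2\big).$$
We have $u_i-p_i=(\alpha_i/\omega_i)(v_i-v_{i-1})$ and $\theta_{\max}\alpha_i^2\le\omega_i$. Smoothness, convexity and (4) therefore give
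$$\begin{aligned}\omega_i\Phi_K(u_i)&\le\omega_i\lambda_i'(u_i)+\tfrac12\|v_i-v_{i-1}\|^2\\&\le\omega_{i-1}\Phi_K(u_{i-1})+\alpha_i\lambda_i'(v_i)+\Psi_{i-1}(v_i)-\Psi_{i-1}(v_{i-1})\\&\le\omega_{i-1}\Phi_K(u_{i-1})+\Psi_i(v_i)-\Psi_{i-1}(v_{i-1}).\end{aligned}$$
Sum over $i$, and put $\lambda=\sum_i\alpha_i\lambda_i/\omega_{\bar m}$. Then
$$\Phi_K(x^+)\le\frac{\min\Psi_{\bar m}}{\omega_{\bar m}}=\lambda(c)-\frac{\|g\|^2}{2(\theta_{\rm str}+1/\omega_{\bar m})}.$$
The choice of $\bar m$ ensures $1/\omega_{\bar m}\le\theta_{\rm str}$. ∎

*Proof of Lemma 2:* Consider one epoch. Let $x_k,z_k$ be the iterates after $k$ steps, and let $K_k$ be the set used in the $k$-th step. Put $W_k=k^2/(8\theta_{\rm str})$ and $a=W_{k+1}-W_k$. Then
$$W_{k+1}c=W_kx_k+az_k,\qquad z_{k+1}=z_k-ag,\qquad a^2/2\le W_{k+1}/(4\theta_{\rm str}).$$
By Lemma 1,
$$\begin{aligned}W_{k+1}\Phi_{K_{k+1}}(x_{k+1})&\le W_k\lambda(x_k)+a\lambda(z_k)-\tfrac12a^2\|g\|^2\\&=W_k\lambda(x_k)+a\lambda(x^*)+\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2 .\end{aligned}$$
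Here $\lambda\le\Phi_{K_{k+1}}\le\Phi_{K_k}$, with $K_0=\emptyset$, and $\lambda(x^*)\le\delta^2/2$. Telescoping yields
$$2W_k\Phi_{K_k}(x_k)+\|z_k-x^*\|^2\le\|z_0-x^*\|^2+W_k\delta^2 .$$

Since $\Phi_{K_k}$ is nonnegative and $\theta_{\min}$-strongly convex, comparison with the midpoint gives
$$\Phi_{K_k}(x_k)+\Phi_{K_k}(x^*)\ge\tfrac14\theta_{\min}\|x_k-x^*\|^2 .$$
As $b_k=\theta_{\min}W_k/2$, we obtain
$$(1+b_k)\|\tilde x-x^*\|^2\le\|z_k-x^*\|^2+b_k\|x_k-x^*\|^2\le\|z_0-x^*\|^2+b_k\frac{4\delta^2}{\theta_{\min}} .$$
So the value of $\|\tilde x-x^*\|^2-4\delta^2/\theta_{\min}$ after an epoch is at most its initial value divided by $1+b_k$. Iterating over the epochs proves the lemma. ∎

*Proof of Lemma 3:* We claim that after Line 3:

- the waiting sets on the stack are nonempty and disjoint;
- all their members were silent in Line 2;
- the set $E$ with which a request was created is the union of the waiting sets below it.

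Suppose that this held in the previous cycle. After Line 1 the waiting sets partition $[M]$. Since (1) implies $M>f$, some request receives a reply. The requests below the lowest such request are unchanged, and all their waiting agents were silent. That request is either popped or left waiting for silent agents only. This proves the claim.

Hence $j\le f$ in Line 1, and levels increase strictly up the stack. In particular, a thread's state does not change while its request is on the stack. A popped request has replies from all agents outside $E\subseteq K$, as Algorithm 1 requires. The restart rules keep $|K|\le r$. A cycle uses at most $2\bar m+2$ rounds and creates one request, so $N_f=Z$.

A continuation has the same level and the same set $E$ as the request just popped. Divide the requests of level $j$ into *visits*, each consisting of a fresh request and the continuations that follow it at that level. Every request of a visit, except possibly the last, leads to a step. So there are at most $S_j+V_j$ requests of level $j$.

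Apart from the very first request, a fresh request follows a cycle in which some request $R$ received a reply and stayed on top of the stack. The new level is the level of $R$ plus the size of its waiting set. This size is positive and decreases whenever $R$ receives a reply. Thus $R$ causes at most one fresh request at each higher level. It follows that $V_0\le1$ and $V_j\le N_{j-1}$, which gives the stated inequalities. ∎

*Proof of Theorem 1:* Let $\Lambda$ be the maximum of $1$ and all final scores. Call a restart an *overflow* if $k<k_{\max}$ when it occurs.

Thread $0$ never overflows. For $j\ge1$, an overflow of thread $j$ occurs only at the start of a visit, because a continuation has $E\subseteq K$. Each visit adds at most $f$ agents to $K$, and $qf\le r$. So an epoch that ends in an overflow meets at least $q$ visits, none of which meets a later epoch. Thread $j$ therefore has at most $V_j/q$ overflows. Similarly, the extra thread has at most $Z/q$.

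Consider a thread with $S$ steps and at most $V/q$ overflows. Since $k_{\max}\ge3\sqrt\chi$, it has at most $1+V/q+S/(3\sqrt\chi)$ epochs. Since $b_k\le1$, an epoch of $k$ steps scores at least $k^2/(32\chi)$. The Cauchy–Schwarz inequality gives
$$S^2\le32\chi\Lambda\big(1+V/q+S/(3\sqrt\chi)\big),$$
and hence
$$S\le17\Lambda\sqrt\chi+6\sqrt{\chi\Lambda V/q}.\tag{5}$$

Put $t_j=\sqrt\chi\,Q^{1-2^{-j}}$. Then $t_j/t_{j-1}=Q^{2^{-j}}$ and $t_j^2=\sqrt\chi\,Q\,t_{j-1}\ge\chi t_{j-1}/q$.

Suppose first that $Q^{2^{-f}}\ge4$, so that $t_j\ge4t_{j-1}\ge4\sqrt\chi$ for $1\le j\le f$. We show by induction that $N_j\le169\Lambda t_j$. Lemma 3 and (5) give $N_0\le18\Lambda t_0$ and
$$N_j\le2N_{j-1}+17\Lambda\sqrt\chi+6\sqrt{\chi\Lambda N_{j-1}/q}\le\Big(\frac{169}2+\frac{17}4+78\Big)\Lambda t_j\le169\Lambda t_j .$$
Thus $Z\le169\Lambda t_f$.

Suppose instead that $Q^{2^{-f}}<4$. Apply (5) to the extra thread, with $S=V=Z$. This gives $Z\le17\Lambda\sqrt\chi+Z/2+18\chi\Lambda/q$, so $Z\le70\Lambda\sqrt\chi\,Q\le280\Lambda t_f$.

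In both cases,
$$T\le(2\bar m+2)(Z+1)\le8\sqrt{\kappa/\chi}\cdot281\Lambda t_f\le2250\Lambda\tau(q).$$
The largest score is at least $\Lambda-1$, and Lemma 2 completes the proof. ∎

*Proof of Proposition 1:* Let $F$ attain $\theta_*$, with unit eigenvector $v$, and silence $F$ forever. Take $x^*=\pm\delta v/\sqrt{\theta_*}$, with $w_\ell=-A_\ell x^*$ outside $F$ and $w_\ell=0$ in $F$. Both choices have noise level $\delta$. They give identical replies, since $y_\ell=0$ outside $F$. By the parallelogram law, the two expected squared errors sum to at least $2\delta^2/\theta_*$. ∎

*Proof of Lemma 4:* Let $d=2s_0(BMT+1)$, fix a unit vector $b\in\mathbb C^d$, and let $U=\mathrm{diag}(U_1,\dots,U_{s_0})$ have independent Haar unitary blocks of order $d$. Give agent $\ell$ the matrix $(A_\ell\otimes I_d)U^H$, and put $x^*=U(\xi\otimes b)$. This preserves the eigenvalue sets and the norm of the solution. Block $i$ of the reply at $x=(x_j)_j$ is
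$$U_i\Big(\sum_j(P_\ell)_{ij}U_j^Hx_j-(P_\ell\xi)_i\,b\Big).\tag{6}$$

Fix the algorithm's random seed, and sample $U$ only as it is needed. At any time, $U_i$ has been specified on a subspace $\mathcal V_i$, initially zero. Given the history, the unspecified parts are independent uniform isometries from $\mathcal V_i^\perp$ onto $(U_i\mathcal V_i)^\perp$. Two operations, applied to vectors determined by the history, preserve this property.

- A *forward* operation samples $U_iz$ and adds $z$ to $\mathcal V_i$.
- A *backward* operation samples $U_i^Hz$ and adds it to $\mathcal V_i$. If $z\notin U_i\mathcal V_i$, the component of $U_i^Hz$ in $\mathcal V_i^\perp$ has known length and uniform direction. We generate this direction by projecting the next vector of an independent standard Gaussian sequence onto $\mathcal V_i^\perp$. The new $\mathcal V_i$ is then spanned by the old one and that Gaussian vector.

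In each round, first perform backward operations on all blocks of all queries, and then perform the forward operations required by (6). At the end, perform backward operations on all blocks of $\hat x$. There are at most $d/2$ backward operations in total. Let $\mathcal S$ be the span of the first $d/2$ Gaussian vectors.

We claim that after round $t$, $\mathcal V_i\subseteq\mathcal S$ for all $i\notin I_t$. Assume this for $t-1$. The backward operations of round $t$ keep $\mathcal V_j\subseteq\mathcal S$ for $j\notin I_{t-1}$. By (3), for $i\notin I_t$ the argument of $U_i$ in (6) is a combination of vectors from these subspaces. This proves the claim.

Consequently $U_i^H\hat x_i\in\mathcal S$ for $i\notin I_T$, and
$$\|\hat x-x^*\|^2\ge\mathrm{dist}(b,\mathcal S)^2\sum_{i\notin I_T}|\xi_i|^2 .$$
The subspace $\mathcal S$ is uniformly distributed of dimension $d/2$, so $\mathbb E\,\mathrm{dist}(b,\mathcal S)^2=1/2$. Averaging over the seed, some value of $U$ gives the asserted error. ∎

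*Proof of Lemma 5:* Block $i$ consists of the vertices in $((i-1)n,in]$ and the edges inside $[(i-1)n,in]$. The Gram matrix of at most $r$ of the basis vectors has norm at most $1+r/\sqrt p\le3/2$. Hence $\sum\psi\psi^H\preceq\frac32I$ over these vectors, whereas the sum over all basis vectors is $JI$.

*Upper bounds.* The holders of short edges contribute at most $2JI$ to $MX$, and any $f$ of them contribute at most $3I$.

Every long edge of level $h$ has a nonzero endpoint with $\pi=L_h/2^h$. If the edge meets a vertex $v$ of block $i$, it follows that $c_e\le4^{1-i}L_h/2^h$. At most two edges of each level meet $v$, and the numbers $L_h/2^h$ over the levels that occur sum to at most $2\pi_v$. So the long edges at $v$ have $\sum c_e\le16\mu_v$, and
$$\sum_{e\text{ long}}\|G_ex\|^2\le32\|x\|^2 .$$
Each long edge has at most $D$ holders. The first two assertions follow from $2J+32D\le38Dm^2$ and $3+32D\le38D$.

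*Resistances.* Fix $K$ with $|K|\le r$. Call a long edge *broken* if more than half of its holders are in $K$. In block $i$, short edges have $c_e\ge4^{-i}/2$, and long edges of level $h$ have $c_e\ge4^{-i}L_h/2^{h+1}$. Give them resistances $R_e=1/m^2$ and $R_e=4^h/L_h$, respectively. Let $\mathcal E_i$ be the sum of $\|u_{v'}-u_v\|^2/R_e$ over the short and the unbroken long edges of block $i$. Since $J-3/2\ge J/2$ and $d_h\ge D/2^h$,
$$\sum_{\ell\notin K}\|P_\ell x\|^2\ge\frac D4\sum_i4^{-i}\mathcal E_i .\tag{7}$$
By Cauchy–Schwarz, the squared change of $u$ along a path of such edges is at most the path's total resistance times its contribution to $\mathcal E_i$.

Regard the $m$ short edges between consecutive multiples of $L_0=m$ as an unbroken edge of level $0$, with resistance $1/L_0$. To *open* an edge of level $h\ge1$ is to replace it by the edges of level $h-1$ beneath it. Their total resistance is
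$$4^{h-1}L_h/L_{h-1}^2=256\cdot8^{-h}\rho/m .\tag{8}$$

*Crossing a block.* Start with the level-$H$ edges of block $i$, and open broken edges until none remains. If an edge of level $h$ is opened, then its $H-h$ ancestors are broken. These account for at least $H-h$ members of $K$ at higher levels. The number of members of $K$ at level $h$ is therefore at most
$$r-H+h=(q+h-1)+(D-1)\le qhD .$$
Breaking an edge of level $h$ takes more than $D/2^{h+1}$ agents, and no agent holds two long edges of one block. So at most $2^{h+1}qh$ edges of level $h$ are opened. By (8), the resulting path has resistance at most
$$\frac{4^Hn}{L_H^2}+\sum_{h=1}^H512\,h\,4^{-h}\,\frac{q\rho}m\lesssim\frac\Gamma n .$$
It visits every multiple $\bar v$ of $L_H$ in $[(i-1)n,in]$. For these vertices,
$$\|u_{\bar v}-u_{(i-1)n}\|^2\lesssim(\Gamma/n)\,\mathcal E_i .\tag{9}$$

*Reaching the other vertices.* Let $v$ lie strictly inside the level-$H$ edge that starts at $\bar v$. Starting with this edge, repeatedly open every long edge that is broken or has $v$ strictly inside it. If $H\ge1$, then $r\le qHD$, so at most $1+2^{h+1}qH$ edges of level $h$ are opened. By (8), we obtain a path from $\bar v$ to $v$ of resistance $\lesssim Hq\rho/m\le\Gamma/L_H$. If $H=0$, the short edges give resistance at most $1/m\le\Gamma/L_0$. In both cases, the path stays beneath the original edge.

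The weights $\pi_v$ in $(\bar v,\bar v+L_H]$ sum to at most $L_H(1+\sum_{h\ge1}2^{-h})=2L_H$. Summing over the level-$H$ edges of the block and using (9), we get
$$\sum_{v\in\text{block }i}\pi_v\|u_v\|^2\lesssim\Gamma\mathcal E_i+n\|u_{(i-1)n}\|^2 .\tag{10}$$

*Summing the blocks.* Put $\Delta_j=u_{jn}-u_{(j-1)n}$. Since $u_0=0$, Cauchy–Schwarz gives $\|u_{in}\|^2\le2\sum_{j\le i}2^{i-j}\|\Delta_j\|^2$. Therefore
$$\sum_i4^{-i}\|u_{in}\|^2\le4\sum_j4^{-j}\|\Delta_j\|^2\lesssim\frac\Gamma n\sum_j4^{-j}\mathcal E_j .$$
Multiplying (10) by $4^{-i}$ and summing yields $\|x\|^2\lesssim\Gamma\sum_i4^{-i}\mathcal E_i$. With (7), this proves the last assertion. ∎

*Proof of Theorem 2:* Let $q=r-f+1$, let $C_1\ge1$ be a large absolute constant, and put $\chi_0=C_1^2$. Set
$$m=\lfloor\sqrt{\kappa/\chi}\rfloor,\qquad\rho=\lceil Q^{2^{-f}}\rceil,\qquad n_0=m\sqrt\chi\,Q^{1-2^{-f}}/C_1\ \ge m .$$
If $q>\sqrt\chi$, take $H=0$. Otherwise, take the largest $H\le f$ with $(H+1)L_H\le n_0$. Let
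$$n=L_H\lfloor n_0/L_H\rfloor,\qquad N=n(\lceil T/n\rceil+1).$$
Then $n\ge(H+1)L_H$ and $n\ge n_0/2\ge\tau(q)/(4C_1)$.

We check that $\Gamma\le130\chi/C_1$. If $q>\sqrt\chi$, then $\Gamma=n^2/m^2\le\chi/C_1^2$. Otherwise $qQ=\sqrt\chi$ and $\rho\le2Q^{2^{-f}}$, so $nq\rho/m\le2\chi/C_1$. The first term of $\Gamma$ is then bounded in two cases.

- If $H=f$, then $L_H\ge m2^fQ^{1-2^{-f}}$, and the term is at most $\chi/C_1^2$.
- If $H<f$, then $n<(H+2)L_{H+1}$. By the identity (8), the term is at most $32(H+2)8^{-H}n\rho/m\le128\chi/C_1$.

Choose $C_1$ so that $38C_0\Gamma\le\chi$. By Lemma 5, condition (1) holds with $\theta_{\rm str}=38D/M$, $\theta_{\min}=\theta_{\rm str}/\chi$ and $\theta_{\max}=\kappa\theta_{\min}$.

Let $F_t$ consist of the holders of the long edges $(v,v')$ with $v<t<v'$. There is at most one such edge at each level, so
$$|F_t|\le\sum_{h=1}^H\Big(1+\Big\lfloor\frac{D-1}{2^h}\Big\rfloor\Big)\le H+D-1=f .$$
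Let $I_t$ be the coordinates of the vertices $1,\dots,t$. An agent outside $F_t$ has no edge from $\{0,\dots,t-1\}$ to a vertex beyond $t$. Its projection couples only the endpoints of its edges, and $G_e\xi=0$ unless $e$ starts at $0$. Hence (3) holds.

All blocks have the same total weight $\sum\pi_v$. The last block lies beyond vertex $T$, and it carries at least a fraction $3\cdot4^{-T/n-2}$ of $\|\xi\|^2$. Lemma 4 now gives a system with
$$\mathbb E\|\hat x-x^*\|^2\ge\frac3{32}\,4^{-T/n}\|x^*\|^2,$$
which implies the stated bound. Finally, $M=2Jp+\sum_h2nd_h/L_h$ and $s_0=Np$, where $n\le\kappa$ and $p\le2\max\{J,4r^2\}$. These give the size bounds. ∎

*Proof of Theorem 3:* For $\varepsilon\le1/121$ we have $\ln(1/(11\varepsilon))\ge\frac12\ln(1/\varepsilon)$, so Theorem 2 gives the lower bounds. For $r=f$, Theorem 1 with $q=1$ gives the upper bound. For $r\ge f\ge1$, use Theorem 1 with $q=\lfloor r/f\rfloor$. Since $r-f+1\le fq$, formula (2) gives $\tau(q)\le f\tau(fq)\le f\tau(r-f+1)$. ∎
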